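\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\rfull}{R^*_{\mathrm{full}}}

\title{\textbf{The Price of Missing Domain Metadata\\ Under Posterior Drift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the optimal classifier changes from one domain to the next, metadata describing the domain can lower the Bayes risk. Useful metadata is often not recorded, and the only substitute may be a few labels from the test domain.

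We determine the cost of this substitution. Suppose that each training domain supplies $n\ge2$ labeled examples, that the model class has VC dimension $V$, and that each domain's input distribution is at most $\kappa$ times the pooled one. The goal is to come within $\eps$ of the best $K$-valued metadata without learning the test domain from scratch. For fixed $n$ and large $V$, this takes
\[
\Theta\big(\kappa K^{1/\lfloor n/2\rfloor}/\eps^4\big)\ \text{test labels}
\qquad\text{and}\qquad
\Theta\big(K^2V/\eps^4\big)\ \text{training domains}.
\]
Nothing is assumed about the posteriors. In particular, two labels per training domain make the cost at test time independent of the size of the model.
\end{abstract}

\section{Introduction}

In domain generalization (DG), a classifier is trained on labeled samples from domains $D_1,\dots,D_N$ and then applied to a fresh domain $D$ \citep{blanchard2011}. \citet{zhu2025} consider \emph{posterior drift}, where the best classifier depends on the domain, as it does when the domains are annotators who disagree. They show that metadata $M$, such as an annotator's profile, can then strictly lower the Bayes risk. They also observe that their approach depends on having metadata, and they suggest unlabeled test data as a replacement.

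That replacement fails in the purest case of posterior drift. If all annotators read texts from the same source, unlabeled texts say nothing about who is labeling them. What remains is to ask the new annotator for a few labels. This leads to our question: \emph{how many labels is domain metadata worth?}

Suppose that $M$ takes $K$ values. If the $K$ corresponding classifiers were known, then $O(\log K/\eps^2)$ test labels would select a good one. But these classifiers must be learned from training domains whose metadata is also missing, and which may have only a handful of labels each. In general they cannot be identified, however many domains are observed. The learner can always ignore the training domains and spend $O(V/\eps^2)$ test labels, where $V$ is the VC dimension of the model class. For a large model, this is prohibitive.

We locate the answer between these extremes. It depends on the number $n$ of labels per \emph{training} domain, and on a parameter $\kappa$ that measures how much the input distributions differ. We prove the following.
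\begin{itemize}
\item For each fixed $n\ge2$, the optimal number of test labels is of order
\[
\min\big\{V/\eps^2,\ \kappa K^{1/\lfloor n/2\rfloor}/\eps^4\big\}
\]
for every model class. Thus a second label per training domain removes the dependence on $V$, a third changes only constants, and a fourth replaces $K$ by $\sqrt K$.
\item For large $V$, the optimal number of training domains is of order $K^2V/\eps^4$. One learner attains both optima.
\item Suppose that the domains' Bayes classifiers lie in an \emph{unknown} subclass of VC dimension $v$. With $\kappa$ fixed, the risk of full domain knowledge can be approached using $(1/\eps)^{O(1+v/n)}$ test labels, and the exponent must grow linearly in $v/n$.
\item If $n=1$, or if the input distributions are unrestricted, then at small $\eps$ the training domains save at most a constant factor in the worst case. This holds even for $K=2$.
\end{itemize}

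\section{Literature Review}

\citet{zhu2025} compare Bayes risks with no, partial and full domain information. Their framework extends that of \citet{blanchard2011,blanchard2021}, where the metadata is the input marginal. \citet{dwork2025} characterize the number of domains needed to learn one classifier that is good on almost all domains. These works do not use labels from the test domain.

Adapting to a new domain from a few labels is the subject of metalearning \citep{baxter2000}. Three lines of work on small training tasks are closest to ours.
\begin{itemize}
\item \citet{aliakbarpour2024} show that a bounded number of examples per task can suffice to learn a shared representation in the realizable case. Their agnostic guarantee takes $n$ of order at least $\eps^{-2}$. \citet{alon2024} characterize when empirical risk minimization (ERM) succeeds with bounded $n$, for finite families of classes in the realizable case. They leave the agnostic case open.
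\item \citet{kong2020a} study mixtures of $K$ separated linear regressions. They estimate the span of the regressors from pairs of examples, using a number of pairs quadratic in $K$, and then cluster tasks of size about $\sqrt K$. \citet{kong2020b} reduce this size by using higher moments. Pairs of observations were used earlier in collaborative filtering by \citet{kleinberg2004}.
\item \citet{rabani2014} and \citet{vandermeulen2019} show that identifying a general mixture of $K$ distributions requires $2K-1$ observations per group.
\end{itemize}
We take the use of within-domain moments from the second line of work. Our setting has no linear model, separation or realizability, and there may be infinitely many distinct domains. Our lower bounds apply to all learners.

The proofs use several known tools. The packing bound is an instance of the dual Sudakov inequality \citep{pajor1986}, with the Gaussian proof found in \citet[Section~3.3]{ledoux1991}. The small sample spaces are the BCH construction used by \citet{abi1986}. Moment matching through polynomial inequalities is a standard route to lower bounds \citep[e.g.,][]{wu2016}, and treating a support size as a polynomial variable is in the spirit of \citet{aaronson2004}. The main new construction hides a classifier from arbitrarily many training domains, while keeping the overlap bounded and keeping one bit of metadata Bayes-optimal (Lemma~\ref{lem:decoy}).

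\section{A Statistical Framework for Missing Metadata}

We use the model of \citet{zhu2025} with labels in $\{-1,+1\}$. A random domain $D$ determines a distribution $P_{XY|D}$ on $\cX\times\{-1,+1\}$. Metadata is any variable $M$ that is conditionally independent of $(X,Y)$ given $D$. We write $P_X$ for the pooled input distribution, and
\[
R_D(g):=P_{XY|D}\big(g(X)\ne Y\big)
\]
for the risk of a classifier $g$ on the domain $D$.

\begin{definition}[Overlap]
For $1\le\kappa<\infty$, let $\cP(\kappa)$ be the set of distributions of $D$ for which $P_{X|D}\le\kappa P_X$ almost surely. Let $\cP(\infty)$ be the set of all distributions of $D$.
\end{definition}

The case $\kappa=1$ is pure posterior drift. For every $\kappa$, the posteriors $P_{Y|X,D}$ are arbitrary.

The learner receives $n$ iid labeled examples from each of $N$ iid training domains. It knows which examples come from the same domain, but it sees no metadata. It then receives $k$ iid labeled examples from an independent test domain $D$ and outputs a classifier $\widehat f$. We call $(N,n,k)$ its \emph{budget}. The learner may be randomized, and $\widehat f$ may be any classifier.

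Throughout, $\cG$ is a class of classifiers of VC dimension $1\le V<\infty$ that satisfies the usual measurability conditions. We take $K\ge2$ and $0<\eps<1$, and put
\[
t:=\lfloor n/2\rfloor,\qquad\text{with } K^{1/t}:=\infty \text{ if } t=0 .
\]
The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Risk and Benchmark Risk}

A domain-informed classifier with metadata $M\in\{1,\dots,K\}$ applies some $g_m\in\cG$ when $M=m$. Its risk is $\E R_D(g_M)$. Optimizing over both the classifiers and the metadata gives
\[
R^*_K(\cG):=\inf_{g_1,\dots,g_K\in\cG}\ \E\min_{m\le K}R_D(g_m).
\]
Thus $R_1^*(\cG)$ is the best pooled risk in $\cG$. Also $R_K^*(\cG)\ge\rfull$, where $\rfull$ is the expected Bayes risk of the test domain.

\begin{definition}[Sufficient Budget]
A budget is \emph{sufficient} for $(\cG,K,\kappa,\eps)$ if some learner with that budget satisfies
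\[
\E R_D(\widehat f)\le R_K^*(\cG)+\eps
\]
for every distribution in $\cP(\kappa)$.
\end{definition}

Such a learner competes with all $K$-valued metadata at once. Two settings in which a particular $M$ is observed serve as points of reference.

\textbf{Metadata Throughout:}\quad The domain-informed classifiers form a class of VC dimension $KV$. Domain-informed ERM therefore comes within $\eps$ of the best of them with $N=O(KV/\eps^2)$ and $k=0$.

\textbf{Metadata During Training Only:}\quad The learner fits the same $K$ classifiers and chooses among them with $k=O(\log K/\eps^2)$ test labels.

Table~\ref{tab:main} compares these settings with ours.

\begin{table}[ht]
\centering
\caption{Budgets for matching $K$-valued metadata, for fixed $n$, small $\eps$ and large $V$. The last two rows are proved in this paper.}
\label{tab:main}
\begin{tabular}{lcc}
\toprule
\textbf{Metadata} & \textbf{Training domains} & \textbf{Test labels}\\
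\midrule
Throughout & $O(KV/\eps^2)$ & $0$\\
Training only & $O(KV/\eps^2)$ & $O(\log K/\eps^2)$\\
\midrule
Missing; $n\ge2$ and $\kappa<\infty$ & $\Theta(K^2V/\eps^4)$ & $\Theta(\kappa K^{1/t}/\eps^4)$\\
Missing; $n=1$ or $\kappa=\infty$ & any number & $\Theta(V/\eps^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Budget Comparison}

Our main result describes the set of sufficient budgets.

\begin{theorem}[Price of Missing Metadata]\label{thm:main}
For each $n\ge2$ there are constants $c_n,C_n>0$ with the following property. Let $\kappa<\infty$ and $\eps\le c_n$, and let $\cG$ be any class with $V\ge\kappa K\eps^{2-4t}$. Consider the condition
\begin{equation}\label{eq:main}
k\ge A\,\frac{V}{\eps^2}
\qquad\text{or}\qquad
\left(N\ge A\,\frac{K^2V}{\eps^4}\quad\text{and}\quad k\ge A\,\frac{\kappa K^{1/t}}{\eps^4}\right).
\end{equation}
Every budget satisfying \eqref{eq:main} with $A=C_n$ is sufficient. Every sufficient budget satisfies \eqref{eq:main} with $A=c_n$. For $n\in\{2,3\}$, the restriction on $V$ can be dropped.
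\end{theorem}

The first alternative in \eqref{eq:main} is learning from scratch. The second shows that neither resource can make up for a shortage of the other. The proof, in Appendix~\ref{app:main}, combines the next three theorems.

\subsection{Replacing Metadata Under Posterior Drift}

Since the $K$ optimal classifiers cannot be identified, we build a longer list that contains a good replacement for every classifier in $\cG$. For even $p\le n$, define the pseudometric
\[
\rho_p(f,g):=\big(\E\,|R_D(f)-R_D(g)|^p\big)^{1/p}.
\]
Examples are independent within a domain. Hence a set $I$ of training domains gives the following unbiased estimate of $\rho_p(f,g)^p$:
\[
\widehat\Phi_p(f,g):=\frac1{|I|}\sum_{i\in I}\ \prod_{j=1}^p\Big(\ind{f(x_{ij})\ne y_{ij}}-\ind{g(x_{ij})\ne y_{ij}}\Big).
\]

The procedure $\textsc{Prune}(\cH,p)$ sets
\[
\delta_p:=\frac{\eps}{8K^{1/p}},\qquad J_p:=\big\lfloor 2\exp(8p\kappa/\delta_p^2)\big\rfloor ,
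\]
and starts a list with any member of $\cH$. It repeatedly adds some $f\in\cH$ that has $\widehat\Phi_p(f,g)>2\delta_p^p$ for all $g$ already listed. It stops when there is no such $f$, or when the list has $J_p$ members.

\medskip
\noindent\textbf{Shortlist-ERM:}
\begin{enumerate}
\item On half of the training domains, compute $\cL_1=\textsc{Prune}(\cG,2)$.
\item On the other half, compute $\cL_2=\textsc{Prune}(\cL_1,2t)$.
\item Output a member of $\cL_2$ with the fewest errors on the $k$ test examples.
\end{enumerate}

\begin{theorem}[Guarantee for Shortlist-ERM]\label{thm:upper}
Let $n\ge2$ and $\kappa<\infty$. Suppose that
\[
N\ge C\left(\frac{K^2V}{\eps^4}+\kappa K^3\Big(\frac8\eps\Big)^{4t+2}\right)
\qquad\text{and}\qquad
k\ge C\,\frac{t\,\kappa K^{1/t}}{\eps^4}.
\]
Then Shortlist-ERM satisfies $\E R_D(\widehat f)\le R_K^*(\cG)+\eps$ for every distribution in $\cP(\kappa)$.
\end{theorem}

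Appendix~\ref{app:upper} contains the proof. Its key point is that under bounded overlap, the set of \emph{all} classifiers has a small net in $\rho_p$. The proof works for any finite label set, with $V$ the VC dimension of the error sets $\{(x,y):g(x)\ne y\}$.

The learner may discard examples, so $t$ can be replaced by any smaller positive integer. In particular, $n=2\lceil\ln K\rceil$ gives $k=O(\kappa\log K/\eps^4)$. This value of $n$ is far below the identifiability threshold $2K-1$.

\begin{remark}[Short Training Contexts]
Let $\kappa=1$. A rule that selects from $\cG$ using $b$ labeled test examples has risk at least $R^*_{2^b}(\cG)$, even if it knows the distribution of $D$. Indeed, the $b$ inputs are independent of $D$, and given these inputs and its random seed, the rule has at most $2^b$ outputs. So a learner trained only on contexts of length $n$ can come within $\eps$ of the optimal $b$-shot rule, using a test context of length $O(t\,2^{b/t}/\eps^4)$.
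\end{remark}

\subsection{Fewer Labels or Fewer Domains?}

For fixed $n$, the dependence of Theorem~\ref{thm:upper}'s label bound on $\kappa$, $K$ and $\eps$ is optimal.

\begin{theorem}[Necessary Test Labels]\label{thm:labels}
Let $n\ge1$, $1\le\kappa\le\infty$ and $\eps\le cn^{-9/2}$. Whatever the value of $N$, a sufficient budget must have
\[
k\ge c\,\min\left\{\frac V{\eps^2},\ \frac{\kappa K^{1/t}}{n^9\eps^4}\right\}.
\]
This remains true if the learner is given $P_{X|D}$ for the test domain and is promised that $R_K^*(\cG)=\rfull$.
\end{theorem}

Appendix~\ref{app:labels} contains the proof. We divide the inputs into blocks. On each block, a constant fraction of the domains carry a signal of strength about $\eps$ in a hidden direction $h$. On the remaining domains, predicting $+1$ is optimal. We choose these decoys so that they cancel every trace of $h$ from the law of $n$ examples. A block of about $\kappa/\eps^2$ inputs can be hidden in this way, and one bit of metadata says which classifier to use on it. With $n$-wise independent bits, $K$ metadata values serve about $K^{1/t}$ blocks. Finally, each hidden input costs about $\eps^{-2}$ test labels.

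The factor $K^{1/t}$ does not depend on weak signals. Appendix~\ref{app:example} gives a noise-free example that forces $k\ge K^{1/t}/8$ for every $n\ge2$ and $\eps\le1/4$, once $V$ is large. Combined with Theorem~\ref{thm:upper}, this gives a threshold. For fixed $\eps\le1/4$ and $\kappa<\infty$, $b$ bits of metadata can be replaced by $\mathrm{poly}(b)$ test labels for all model classes if and only if $n=\Omega(b/\log b)$.

\begin{theorem}[Necessary Training Domains]\label{thm:domains}
Let $n\ge1$, $1\le\kappa\le\infty$ and $\eps\le1/(8\sqrt n)$. A sufficient budget with $k\le V/(400\eps^2)$ must have
\[
N\ge c\,\frac{K^2V}{n^2\eps^4}.
\]
\end{theorem}

Appendix~\ref{app:domains} contains the proof. For fixed $n$, this exceeds the requirement of domain-informed ERM by a factor of order $K/\eps^2$.

\subsection{Few Labels vs.\ Full Domain Knowledge}

The risk $\rfull$ is the target of domain adaptation. We can approach it whenever the domains' Bayes classifiers form a simple family, even though that family is unknown. A typical example is the family of linear heads on an unknown representation.

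\begin{theorem}[Competing with an Unknown Subclass]\label{thm:full}
Let $n\ge2$, $v\ge1$ and $\kappa<\infty$.
\begin{enumerate}
\item[(a)] There is a learner with finite $N$ and
\[
k\le C\,t\,\kappa\,\eps^{-4}\,(C\kappa/\eps)^{v/t}
\]
such that $\E R_D(\widehat f)\le\E\inf_{g\in\cH}R_D(g)+\eps$ for every distribution in $\cP(\kappa)$ and every $\cH\subset\cG$ of VC dimension at most $v$. If some such $\cH$ contains a Bayes classifier for every domain, its risk is at most $\rfull+\eps$.
\item[(b)] Let $v\ge n$ and $\eps\le1/8$. There is a class $\cG$ for which any learner with this last guarantee needs $k\ge\frac34(8\eps)^{-\lfloor v/n\rfloor}$, whatever the value of $N$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:full} contains the proof. Part (a) shows that under bounded overlap, agnostic metalearning to any accuracy is possible with two examples per task, if the learner may output a list in place of a member of the target family.

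\subsection{Replacement Without Overlap?}

Both $n\ge2$ and $\kappa<\infty$ are needed. The following is the case of Theorem~\ref{thm:labels} in which the second term of the minimum is infinite.

\begin{corollary}
Suppose that $n=1$ or $\kappa=\infty$, and that $\eps\le cn^{-9/2}$. Then every sufficient budget has $k\ge cV/\eps^2$, even for $K=2$.
\end{corollary}

In these cases, one bit of metadata can be worth as many labels as it takes to train the whole model on the test domain.

\section{Conclusions}

Under posterior drift with overlapping inputs, missing metadata can be replaced by a number of test labels that does not depend on the model. For each fixed number of labels per training domain, we have determined this number up to constants. For large models we have also determined the number of training domains.

Three questions remain open. Our label bounds differ by a factor polynomial in $n$. For $n\ge4$, we have not shown that the $V$-independent term in the domain bound of Theorem~\ref{thm:upper} is optimal. Finally, Shortlist-ERM searches an exponentially long list, and we do not know when its guarantee can be achieved efficiently.

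\appendix

\section{A Simple Example Without Noise}\label{app:example}

We first recall a classical construction \citep{abi1986}.

\begin{lemma}[Limited Independence]\label{lem:bch}
Let $r$ be a positive integer with $r\le\lceil K^{1/t}/4\rceil$, or any positive integer if $n=1$. There is a random $M\in\{0,1\}^r$ with at most $K$ values, any $n$ or fewer of whose coordinates are independent fair bits.
\end{lemma}

\begin{proof}
If $n=1$ or $r=1$, use one fair bit for all coordinates. Otherwise, let $j\ge0$ be the largest integer with $2^{1+jt}\le K$. Then $2^j>K^{1/t}/4$, so $2^j\ge r\ge2$. For $x\in\F_{2^j}$, put
\[
u_x=(1,x,x^3,\dots,x^{2t-1})\in\F_2\times\F_{2^j}^{\,t}\cong\F_2^{1+jt}.
\]
Suppose that $\sum_{x\in A}u_x=0$ for a nonempty set $A$ with $|A|\le2t+1$. Squaring is additive in characteristic two, so $\sum_{x\in A}x^i=0$ for all $0\le i\le2t$. This contradicts the invertibility of a Vandermonde matrix. Since $n\le2t+1$, any $n$ or fewer of the $u_x$ are therefore linearly independent over $\F_2$. Let $M$ consist of the values of a uniformly random linear functional at $r$ of the $u_x$.
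\end{proof}

\begin{proposition}\label{prop:example}
Let $n\ge2$, $r=\lceil K^{1/t}/4\rceil$ and $V\ge r$. For every learner there is a distribution in $\cP(1)$ with $R_K^*(\cG)=0$ on which its expected risk is at least $(1-k/r)/2$.
\end{proposition}

\begin{proof}
Let $X$ be uniform on a shattered set, identified with $\{1,\dots,r\}$. Given $h\in\{\pm1\}^r$, draw $M$ from Lemma~\ref{lem:bch} and let the domain have labels $Y=h(X)(-1)^{M_X}$. Then $R^*_K(\cG)=0$.

The labels of any $n$ or fewer distinct inputs are independent fair signs, so the law of the training data does not depend on $h$. If $h$ is uniform, the labeling function of the test domain is therefore uniform and independent of the training data. At least $r-k$ inputs are absent from the test sample, and each is misclassified with probability $1/2$. Some $h$ is at least as bad as the average.
\end{proof}

Given $M$, the labels in this example are deterministic, and two independent domains disagree with probability $1/2$. The example thus belongs to the posterior drift class $\Pi(1,1/2)$ of \citet{zhu2025}.

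\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix a distribution in $\cP(\kappa)$. In the next two lemmas, $p\ge2$ is even.

\begin{lemma}[Nets Preserve the Benchmark]\label{lem:net}
If every member of $\cH$ is within $\rho_p$-distance $\delta$ of a member of $\cL$, then $R_K^*(\cL)\le R_K^*(\cH)+K^{1/p}\delta$.
\end{lemma}

\begin{proof}
Given $f_1,\dots,f_K\in\cH$, choose $g_m\in\cL$ with $\rho_p(f_m,g_m)\le\delta$. Then
\begin{align*}
\E\min_mR_D(g_m)-\E\min_mR_D(f_m)
&\le\E\max_m|R_D(g_m)-R_D(f_m)|\\
&\le\Big(\sum_m\rho_p(f_m,g_m)^p\Big)^{1/p}\le K^{1/p}\delta. \qedhere
\end{align*}
\end{proof}

\begin{lemma}[Dimension-Free Packing]\label{lem:pack}
If classifiers $f_1,\dots,f_J$ have pairwise $\rho_p$-distances greater than $\delta$, then $J\le2\exp(8p\kappa/\delta^2)$.
\end{lemma}

\begin{proof}
We work in the Hilbert space of functions of $(x,y)$ with inner product $\langle u,u'\rangle=\int\sum_yu(x,y)u'(x,y)\,dP_X(x)$. Let $w_D=dP_{X|D}/dP_X$, and define
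\[
e_f(x,y)=\ind{f(x)=y},\qquad \nu_D(x,y)=w_D(x)\,\mathbb P(Y=y\mid X=x,D).
\]
Then $R_D(f)=1-\langle\nu_D,e_f\rangle$ and $\|e_f\|=1$. Moreover, $\|\nu_D\|^2\le\int w_D^2\,dP_X\le\kappa$. The seminorm $\|u\|_*=(\E\langle\nu_D,u\rangle^p)^{1/p}$ satisfies $\rho_p(f,g)=\|e_f-e_g\|_*$.

Let $\Gamma$ be a standard Gaussian vector in the span of $e_{f_1},\dots,e_{f_J}$. For fixed $D$, the variable $\langle\nu_D,\Gamma\rangle$ is a centered Gaussian of variance at most $\kappa$. Hence $\E\|\Gamma\|_*^p\le(p\kappa)^{p/2}$. By Markov's inequality, the symmetric set $A=\{u:\|u\|_*\le2\sqrt{p\kappa}\}$ has $\mathbb P(\Gamma\in A)\ge1/2$.

Put $u_i=(4\sqrt{p\kappa}/\delta)\,e_{f_i}$. The sets $u_i+A$ are disjoint, since $\|u_i-u_j\|_*>4\sqrt{p\kappa}$ for $i\ne j$. A change of variables and the symmetry of $A$ give
\[
\mathbb P(\Gamma\in u_i+A)=e^{-\|u_i\|^2/2}\,\E\big[\ind{\Gamma\in A}\cosh\langle u_i,\Gamma\rangle\big]\ge\tfrac12e^{-8p\kappa/\delta^2}.
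\]
These $J$ probabilities sum to at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call a run of $\textsc{Prune}(\cH,p)$ \emph{accurate} if $|\widehat\Phi_p-\rho_p^p|\le\delta_p^p$ on $\cH\times\cH$. In an accurate run, the listed classifiers have pairwise distances greater than $\delta_p$. If another classifier were eligible after the list reached length $J_p$, it would contradict Lemma~\ref{lem:pack}. So at termination, every $f\in\cH$ has a listed $g$ with $\widehat\Phi_p(f,g)\le2\delta_p^p$. It follows that $\rho_p(f,g)\le3^{1/p}\delta_p\le2\delta_p$. By Lemma~\ref{lem:net}, the output $\cL$ of an accurate run satisfies
\begin{equation}\label{eq:prune}
R_K^*(\cL)\le R_K^*(\cH)+\eps/4 .
\end{equation}
Whether or not the run is accurate,
\begin{equation}\label{eq:size}
\ln|\cL|\le\ln J_p\le513\,p\,\kappa K^{2/p}/\eps^2 .
\end{equation}

\emph{First stage.} A summand of $\widehat\Phi_2$ is a signed sum of four indicators of the form $\ind{g(x_1)\ne y_1,\ g'(x_2)\ne y_2}$ with $g,g'\in\cG$. These events are intersections of members of two classes of VC dimension $V$, so they form a class of VC dimension $O(V)$ \citep{blumer1989}. By the VC uniform deviation bound \citep{talagrand1994}, with probability at least $1-\eps/8$,
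\[
\sup_{f,g\in\cG}\big|\widehat\Phi_2(f,g)-\rho_2(f,g)^2\big|\le C\sqrt{\frac{V+\ln(8/\eps)}{N}} .
\]
The assumption on $N$ makes this at most $\delta_2^2=\eps^2/(64K)$.

\emph{Second stage.} Let $p=2t$. The list $\cL_1$ is independent of the set $I$ of domains used here, and the summands of $\widehat\Phi_p$ lie in $[-1,1]$. By Hoeffding's inequality and a union bound, the run is inaccurate with probability at most $2J_2^2\exp(-|I|\delta_p^{2p}/2)$. We have $\delta_p^{-2p}=K^2(8/\eps)^{4t}$, and $\ln J_2\le C\kappa K/\eps^2$ by \eqref{eq:size}. The assumption on $N$ therefore makes this probability at most $\eps/8$.

\emph{Test stage.} Condition on $\cL_2$ and $D$. Let $\widehat R$ be the empirical risk on the test sample, and let $g^*$ minimize $R_D$ over $\cL_2$. Then
\[
R_D(\widehat f)\le\widehat R(g^*)+\max_{g\in\cL_2}\big(R_D(g)-\widehat R(g)\big).
\]
By Hoeffding's maximal inequality, the right side has conditional expectation at most $R_D(g^*)+\sqrt{\ln|\cL_2|/(2k)}$. The square root is at most $\eps/4$, by \eqref{eq:size} and the assumption on $k$. The average of $R_D(g^*)$ over $D$ is at most $R_K^*(\cL_2)$.

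When both runs are accurate, two applications of \eqref{eq:prune} bound the expected test risk by $R_K^*(\cG)+3\eps/4$. The remaining event has probability at most $\eps/4$, and risks are at most one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:labels}}\label{app:labels}

We need two facts about polynomials.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $U\subset[0,b]$ be finite, and suppose that every point of $[0,b]$ is within $b/(4n^2)$ of $U$. There are reals $\lambda_u$ with $\sum_{u\in U}|\lambda_u|\le2$ such that $\phi(0)=\sum_{u\in U}\lambda_u\phi(u)$ for all polynomials $\phi$ of degree at most $n$.
\end{lemma}

\begin{proof}
Write $\|\phi\|$ for the supremum norm on $[0,b]$. A.~A.~Markov's inequality states that $\|\phi'\|\le2n^2\|\phi\|/b$ \citep[Section~5.1]{borwein1995}. Thus $\|\phi\|\le\max_U|\phi|+\|\phi\|/2$, and so $|\phi(0)|\le2\max_U|\phi|$. The map $\phi|_U\mapsto\phi(0)$ is therefore a well-defined functional of norm at most $2$ on a subspace of $\ell_\infty(U)$. Extend it by the Hahn--Banach theorem.
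\end{proof}

Let $\E_\tau$ denote expectation when the coordinates of $\xi\in\{\pm1\}^m$ are independent with mean $\tau$.

\begin{lemma}[Bounded Reweighting]\label{lem:weight}
If $nm\tau^2\le1$, there is a function $\Lambda:\{\pm1\}^m\to[-9,9]$ such that $\E_\tau\phi(\xi)=\E_0[\Lambda(\xi)\phi(\xi)]$ for all polynomials $\phi$ of degree at most $n$.
\end{lemma}

\begin{proof}
All norms are taken under $\E_0$. The likelihood ratio $Z=\prod_i(1+\tau\xi_i)$ satisfies $\E_0Z^{2n}\le\cosh(2n\tau)^m\le e^{2n^2m\tau^2}$, so $\|Z\|_{2n}\le e$.

Bonami's inequality states that $\|\phi\|_4\le3^{n/2}\|\phi\|_2$ \citep[Chapter~9]{odonnell2014}. Together with $\|\phi\|_2\le\|\phi\|_1^{1/3}\|\phi\|_4^{2/3}$, it gives $\|\phi\|_2\le3^n\|\phi\|_1$. Two uses of H\"older's inequality now yield
\[
|\E_\tau\phi|\le\|Z\|_{2n}\,\|\phi\|_{2n/(2n-1)}\le e\,\|\phi\|_1^{1-1/n}\|\phi\|_2^{1/n}\le9\|\phi\|_1 .
\]
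By the Hahn--Banach theorem, $\phi\mapsto\E_\tau\phi$ extends to a functional of norm at most $9$ on $L_1$. Let $\Lambda$ represent it.
\end{proof}

A \emph{block} is a set of $\ell q$ inputs, divided into $\ell$ groups of size $q$. Fix $0<\theta\le1/2$. For a sign function $h$ on the block, the \emph{signal} $S_h$ is the distribution with $X$ uniform on the block and $\E[Y\mid X]=\theta h(X)$. The distribution $S_0$ has $X$ uniform and $\E[Y\mid X]=0$. A \emph{decoy} is a distribution $Q$ that gives mass $1/\ell$ to each group and has $Q(x,+1)\ge Q(x,-1)$ for all $x$. The constant $+1$ is a Bayes classifier for every decoy.

\begin{lemma}[Signals as Combinations of Decoys]\label{lem:decoy}
Suppose that $1024\,n^9\ell\theta^2\le1$. There are finitely many decoys $Q_\omega$ and weights $w(\omega)\ge0$, none depending on $h$, with the following properties.
\begin{enumerate}
\item[(i)] $W:=\sum_\omega w(\omega)\le36$, and $\sum_\omega w(\omega)Q_\omega$ gives equal mass to all inputs.
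\item[(ii)] For every $h$ there are reals $c_h(\omega)$ with $|c_h(\omega)|\le w(\omega)$ and
\[
S_h^{\otimes n}=\sum_\omega c_h(\omega)\,Q_\omega^{\otimes n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta=1/(8n^2)$ and $\tau=\theta/\beta$. For $a\in[0,1/2]$, let $B_a(x,y)$ be the distribution with $X=x$ and $\E Y=a+\beta y$. Take an integer $s\ge1$. For $j\le\ell$ and $i\le s$, take an input $x_{ji}$ in group $j$ and a sign $y_{ji}$. Define
\[
Q_{a,s,\mathbf x,\mathbf y}=\frac1{\ell s}\sum_{j=1}^{\ell}\sum_{i=1}^sB_a(x_{ji},y_{ji}).
\]
This is a decoy whenever $a\ge\beta$.

\emph{Step 1: the signal is a value of a polynomial.} Fix $h$. Draw each $x_{ji}$ uniformly from its group, and set $y_{ji}=h(x_{ji})\xi_{ji}$, where the $\xi_{ji}$ are signs of mean $\tau$. All these draws are independent. We claim that there is a tensor-valued polynomial $T(a,u)$, of degree at most $n$ in each variable, such that
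\begin{equation}\label{eq:poly}
\E\,Q_{a,s,\mathbf x,\mathbf y}^{\otimes n}=T(a,1/s)\quad\text{for all }a,s,\qquad\text{and}\qquad T(0,0)=S_h^{\otimes n}.
\end{equation}

To see this, expand
\[
\E\,Q_{a,s,\mathbf x,\mathbf y}^{\otimes n}=\ell^{-n}\sum_{j_1,\dots,j_n}s^{-n}\sum_{i_1,\dots,i_n}\E\bigotimes_{e=1}^nB_a(x_{j_ei_e},y_{j_ei_e}).
\]
Fix $j_1,\dots,j_n$. Group the tuples $(i_1,\dots,i_n)$ by the partition $\pi$ of $\{1,\dots,n\}$ that records which pairs $(j_e,i_e)$ coincide. Given $\pi$, the expectation does not depend on the tuple or on $s$, and it is a polynomial in $a$ of degree at most $n$. If $\pi$ has $b_j$ parts belonging to group $j$, then the number of tuples is
\[
\prod_j s(s-1)\cdots(s-b_j+1),
\]
a monic polynomial in $s$ of degree $|\pi|\le n$. After multiplication by $s^{-n}$, it becomes a polynomial in $u=1/s$ of degree at most $n$. Its constant term is one if all parts of $\pi$ are singletons, and zero otherwise. For the partition into singletons, the $n$ factors are independent. Therefore
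\[
T(0,0)=\Big(\frac1\ell\sum_j\E B_0(x_{j1},y_{j1})\Big)^{\otimes n}=S_h^{\otimes n},
\]
where the last equality uses $\beta\tau=\theta$. This proves \eqref{eq:poly}.

\emph{Step 2: extrapolate from decoys.} Lemma~\ref{lem:extra} applies to the set $\{\beta,2\beta,\dots,1/2\}$ in $[0,1/2]$. It also applies to $\{1/s:4n^2\le s\le16n^4\}$ in $[0,1/(4n^2)]$, because the smallest element and all gaps are at most $1/(16n^4)$. Call the resulting coefficients $\lambda_a$ and $\mu_s$. They do not depend on $h$, and
\[
S_h^{\otimes n}=\sum_{a,s}\lambda_a\mu_s\,\E\,Q_{a,s,\mathbf x,\mathbf y}^{\otimes n},\qquad\sum_{a,s}|\lambda_a\mu_s|\le4 .
\]
Every distribution $Q_{a,s,\mathbf x,\mathbf y}$ in this sum is a decoy.

\emph{Step 3: remove $h$ from the sampling law.} For fixed $\mathbf x$, the entries of $Q_{a,s,\mathbf x,\mathbf y}^{\otimes n}$ are polynomials of degree at most $n$ in the $\ell s$ signs $\xi_{ji}$. Also
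\[
n\cdot\ell s\cdot\tau^2\le n\cdot16n^4\ell\cdot64n^4\theta^2\le1 .
\]
By Lemma~\ref{lem:weight}, we may make the $\xi_{ji}$ unbiased if we insert a factor $\Lambda_s(\xi)\in[-9,9]$. With unbiased signs, $(\mathbf x,\mathbf y)$ is uniform on its $(2q)^{\ell s}$ values, whatever $h$ is. For $\omega=(a,s,\mathbf x,\mathbf y)$, put
\[
w(\omega)=\frac{9\,|\lambda_a\mu_s|}{(2q)^{\ell s}},\qquad
c_h(\omega)=\frac{\lambda_a\mu_s\,\Lambda_s\big((h(x_{ji})y_{ji})_{j,i}\big)}{(2q)^{\ell s}} .
\]
Then (ii) holds and $W\le36$. For fixed $(a,s)$ the weight $w$ is constant, so each $x_{ji}$ is uniform in its group under $w$. This gives the rest of (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Put $\theta=300\eps$. For a small enough constant in the assumption on $\eps$, we have $1024\,n^9\theta^2\le1$. Choose positive integers $r,\ell,q$ to maximize $L=r\ell q$, subject to
\[
r\le\lceil K^{1/t}/4\rceil,\qquad\ell\le(1024\,n^9\theta^2)^{-1},\qquad q\le\kappa,\qquad L\le V .
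\]
Increasing one of these integers by one at most doubles $L$. So either $L>V/2$, or all three are as large as their individual constraints allow. Hence
\begin{equation}\label{eq:L}
L\ge c\,\min\big\{V,\ \kappa K^{1/t}/(n^9\eps^2)\big\}.
\end{equation}
Divide a set of $L$ inputs shattered by $\cG$ into $r$ blocks. Let $h$ be a sign function on this set, with restriction $h_b$ to block $b$.

\emph{One block.} Let $\alpha=1/72$. Draw a distribution $Q_b$ on block $b$, together with a type in $\{0,1\}$, as follows.
\begin{center}
\begin{tabular}{ccc}
\toprule
Type & $Q_b$ & Probability\\
\midrule
$1$ & $S_{h_b}$ & $\alpha$\\
$1$ & $S_0$ & $1/2-\alpha$\\
$0$ & $Q_\omega$ & $\alpha\,(w(\omega)-c_{h_b}(\omega))$\\
$0$ & $S_0$ & $1/2-\alpha(W-1)$\\
\bottomrule
\end{tabular}
\end{center}
All entries are nonnegative. Taking total masses in Lemma~\ref{lem:decoy}(ii) gives $\sum_\omega c_{h_b}(\omega)=1$, so each type has probability $1/2$. The classifier $h_b$ is Bayes for type $1$, and the constant $+1$ is Bayes for type $0$. By Lemma~\ref{lem:decoy}(ii),
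\begin{equation}\label{eq:moment}
\E\,Q_b^{\otimes n}=\alpha\sum_\omega w(\omega)Q_\omega^{\otimes n}+(1-\alpha W)\,S_0^{\otimes n}.
\end{equation}
This does not depend on $h$. Neither do the lower moments, which are its marginals.

\emph{The domain.} Draw $M\in\{0,1\}^r$ from Lemma~\ref{lem:bch}. Given $M$, draw the $Q_b$ independently, with $Q_b$ conditioned to have type $M_b$. Set
\[
P_{XY|D}=\frac1r\sum_{b=1}^rQ_b .
\]
We check three properties.

First, the distribution of $D$ is in $\cP(\kappa)$. By \eqref{eq:moment} and Lemma~\ref{lem:decoy}(i), $P_X$ is uniform on the $L$ inputs. Every domain gives each group mass $q/L$, so it gives each input mass at most $q/L\le\kappa/L$.

Second, $R_K^*(\cG)=\rfull$. The classifier that equals $h_b$ on blocks with $M_b=1$, and $+1$ on the other blocks, is Bayes for $D$. There are at most $K$ such classifiers, and $\cG$ realizes each of them on the shattered set.

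Third, the law of the training data does not depend on $h$. The examples from one domain have law
\[
r^{-n}\sum_{b_1,\dots,b_n}\E\big[Q_{b_1}\otimes\cdots\otimes Q_{b_n}\big].
\]
Each term involves at most $n$ distinct blocks. Their types are independent fair bits, so their $Q_b$ are independent and have the laws in the table. Up to the order of coordinates, the term is thus a tensor product of moments of order at most $n$. By \eqref{eq:moment}, these do not depend on $h$.

\emph{The risk.} Let $h$ be uniform. By the third property, the training data are independent of $h$, the test domain and the test sample. Let $E_b$ be the event that $Q_b$ is the signal in the test domain, so that $\mathbb P(E_b\mid h)=\alpha$. The excess over the Bayes risk is nonnegative at every input. By the second property,
\begin{equation}\label{eq:excess}
\E\big[R_D(\widehat f)-R_K^*(\cG)\big]\ge\frac{\alpha\theta}{L}\sum_{b=1}^r\ \sum_{x\in\text{block }b}\mathbb P\big(\widehat f(x)\ne h(x)\mid E_b\big).
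\end{equation}

Fix $x$ in block $b$. Condition on $E_b$, on the training data, on $Q_{b'}$ for all $b'\ne b$, and on the values of $h$ away from $x$. Given $h$, the joint law of the indicator of $E_b$ and the other blocks does not depend on $h_b$. So $h(x)$ is still a fair sign. The conditioning also fixes $P_{X|D}$, so revealing this marginal gives no further information.

The two values of $h(x)$ give laws for the test sample with Kullback--Leibler divergence
\[
\frac kL\,\theta\ln\frac{1+\theta}{1-\theta}\le\frac{3k\theta^2}{L}.
\]
Suppose that $k\le L/(6\theta^2)$. By Pinsker's inequality, the total variation distance is at most $1/2$, so $\widehat f(x)\ne h(x)$ with probability at least $1/4$. The right side of \eqref{eq:excess} is then at least $\alpha\theta/4=300\eps/288>\eps$, and the learner fails for some $h$. A sufficient budget therefore has $k>L/(6\theta^2)$. Now apply \eqref{eq:L}.
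\end{proof}

\subsection{Proof of Theorem~\ref{thm:domains}}\label{app:domains}

\begin{proof}
Put $\theta=5\eps$, so that $n\theta^2\le1/2$, and put $J=\lfloor K/2\rfloor$. For $h\in\{\pm1\}^V$, let $S_h$ have $X$ uniform on a shattered set of size $V$ and $\E[Y\mid X]=\theta h(X)$. Define $S_0$ likewise, with $\E[Y\mid X]=0$.

Draw $\mathbf h=(h_1,\dots,h_J)$ uniformly. Given $\mathbf h$, a domain is $S_{\sigma h_m}$, where $m$ is a uniform index and $\sigma$ is an independent fair sign. This distribution is in $\cP(1)$, and it has $R_K^*(\cG)=\rfull$.

Let $\psi_h$ be the density of $\frac12(S_h^{\otimes n}+S_{-h}^{\otimes n})$ with respect to $S_0^{\otimes n}$, that is,
\[
\psi_h=\frac12\prod_{i=1}^n\big(1+\theta y_ih(x_i)\big)+\frac12\prod_{i=1}^n\big(1-\theta y_ih(x_i)\big).
\]
The arithmetic--geometric mean inequality gives $\psi_h\ge(1-\theta^2)^{n/2}\ge1/2$. With integrals taken under $S_0^{\otimes n}$,
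\[
\int(\psi_h-1)^2=\frac{(1+\theta^2)^n+(1-\theta^2)^n}{2}-1\le\cosh(n\theta^2)-1\le n^2\theta^4 .
\]

Let $Z$ be the sample from one training domain. Its density given $\mathbf h$ is $J^{-1}\sum_m\psi_{h_m}$, and its unconditional density is $\bar\psi=\E_h\psi_h\ge1/2$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
\[
I(\mathbf h;Z)\le\int\frac{\operatorname{Var}_h(\psi_h)}{J\,\bar\psi}\le\frac{2n^2\theta^4}{J}.
\]
The training data $Z_{\mathrm{tr}}$ consist of $N$ conditionally independent copies of $Z$, so $I(\mathbf h;Z_{\mathrm{tr}})\le2Nn^2\theta^4/J$. The $h_m$ are independent and play symmetric roles. Hence $I(h_m;Z_{\mathrm{tr}})\le2Nn^2\theta^4/J^2$ for each $m$.

Now condition on the pair $(m,\sigma)$ of the test domain. Given $h_m$, the test sample $Z_{\mathrm{te}}$ is independent of $Z_{\mathrm{tr}}$. Since $\mathrm{KL}(S_h\|S_0)\le\theta^2$,
\[
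I(h_m;Z_{\mathrm{tr}},Z_{\mathrm{te}})\le\frac{2Nn^2\theta^4}{J^2}+k\theta^2 .
\]
By assumption, $k\theta^2\le V/16$. If $N\le VJ^2/(32n^2\theta^4)$, then the right side is at most $V/8$. The coordinates of $h_m$ are independent, so $I_x:=I(h_m(x);Z_{\mathrm{tr}},Z_{\mathrm{te}})$ is at most $1/8$ on average over $x$.

By Pinsker's inequality, $\mathbb P(\widehat f(x)=\sigma h_m(x))\le1/2+\sqrt{I_x/2}$. By concavity, the average of this bound over $x$ is at most $3/4$. The expected excess risk is then at least $\theta/4>\eps$, so the learner fails for some $\mathbf h$. A sufficient budget therefore has $N>VJ^2/(32n^2\theta^4)$, and $J\ge K/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
If $k\ge CV/\eps^2$, then ERM over $\cG$ on the test sample has expected risk at most $\E\inf_{g\in\cG}R_D(g)+\eps\le R_K^*(\cG)+\eps$. This covers the first alternative in \eqref{eq:main}.

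The restriction on $V$ gives $\kappa K^3\eps^{-4t-2}\le K^2V/\eps^4$. So Theorem~\ref{thm:upper} covers the second alternative. If $t=1$ and the restriction fails, then $\kappa K/\eps^4>V/\eps^2$, and the second alternative implies the first.

Conversely, take a sufficient budget with $k<c_nV/\eps^2$, where $c_n$ is small. The minimum in Theorem~\ref{thm:labels} must then be its second term, which gives the bound on $k$. Theorem~\ref{thm:domains} gives the bound on $N$. Neither step uses the restriction on $V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}

\begin{proof}
(a) Under any input distribution, a class of VC dimension at most $v$ contains an $\eta$-net, in disagreement probability, of size at most $e(v+1)(2e/\eta)^v$ \citep{haussler1995}. Apply this to $\cH$ and $P_X$, with $\eta=\eps/(2\kappa)$. Since $P_{X|D}\le\kappa P_X$, replacing a classifier by its net point changes $R_D$ by at most $\eps/2$. Hence
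\[
R_K^*(\cG)\le\E\inf_{g\in\cH}R_D(g)+\eps/2\qquad\text{for }K=\lfloor(C\kappa/\eps)^v\rfloor .
\]
Apply Theorem~\ref{thm:upper} with this $K$ and accuracy $\eps/2$. The learner does not depend on $\cH$.

(b) Let $j=\lfloor v/n\rfloor$, and let $q\ge2$ be the power of two with $1/(8\eps)<q\le1/(4\eps)$. Take $\cX=\F_{q^j}$, with $X$ uniform in every domain, and let $\cG$ contain all classifiers. Fix a nonzero $\F_q$-linear map $\pi:\F_{q^j}\to\F_q$. Given a function $h:\cX\to\F_q$, generate a domain by drawing a uniform polynomial $\phi$ of degree less than $n$ over $\F_{q^j}$. Its label at $x$ is $+1$ exactly when $\pi(\phi(x))=h(x)$. Thus $\rfull=0$.

For fixed $h$, these labeling functions have VC dimension at most $nj\le v$. Indeed, suppose that $x_1,\dots,x_m$ are shattered. The sets
\[
\{\phi:\pi(\phi(x_e))=h(x_e)\text{ for all }e\le i\},\qquad i=0,\dots,m,
\]
form a strictly decreasing chain of nonempty affine subspaces in a space of dimension $nj$ over $\F_q$. Hence $m\le nj$.

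The values of $\phi$ at any $n$ or fewer distinct points are independent and uniform, so the law of the training data does not depend on $h$. For uniform $h$, the test domain's labels are independent across inputs and independent of the training data. Each equals $+1$ with probability $1/q\le1/2$. An input absent from the test sample is therefore misclassified with probability at least $1/q\ge4\eps$. The expected risk is at least $4\eps(1-k/q^j)$, and this is at most $\eps$ only if
\[
k\ge\tfrac34q^j\ge\tfrac34(8\eps)^{-j}. \qedhere
\]
\end{proof}

\end{document}
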